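# Sharp Nonasymptotic Agreement Rates for Cooperative Learning with Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nedić, Olshevsky and Uribe proved that log-linear learning over time-varying directed graphs rejects suboptimal hypotheses geometrically fast, even if no hypothesis is correct and several are optimal. We show that this rate does not extend to agreement among the agents, and we determine what replaces it. We work under their assumptions, with independent signals and uniform priors.

The expected total variation distance between two beliefs at time $k$ has worst-case order $k^{-1/2}$ for a fixed finite model. Uniformly over models with at most $e^{\sqrt k}$ hypotheses, the order is $k^{-1/4}$. For doubly stochastic weights, and prior mass at least $e^{-n}$ on the optimal hypotheses, the worst-case agreement time of $n$ agents is quartic in $n$. The quartic example uses exponentially many hypotheses, and $O(\sqrt n)$ hypotheses already force cubic time. The exponent $1/4$ also limits every protocol that tracks the centralized posterior over a fixed undirected graph.

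## I. Introduction

In non-Bayesian social learning, agents combine private observations with the beliefs of their neighbors [3]. Nedić, Olshevsky and Uribe [1] studied the log-linear version of this process over time-varying directed graphs. Their model allows misspecification, since the signals need not follow any of the hypotheses. It also allows the set $\Theta^*$ of best hypotheses to have many elements. They proved that beliefs outside $\Theta^*$ decay geometrically. For doubly stochastic weights, their transient is cubic in the number of agents.

The objective stated in [1] is for the agents to *agree* on a best hypothesis. This follows from their theorem when $\Theta^*$ is a singleton, at a speed set by the gap to the second-best hypothesis. The theorem does not describe the beliefs inside $\Theta^*$, and it becomes vacuous as the gap shrinks. Both issues matter for the extensions to large and continuous hypothesis sets proposed in [1].

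Later work has concentrated on rejection rates and error probabilities. The bounds in [2] allow conflicting models, and again concern beliefs outside the optimal set. Large deviations are studied in [4], and the divergence from a centralized belief is bounded in [5], both for an identifiable true state. Concentration on compact hypothesis sets is treated in [6]. The loss in error probability due to decentralization is analyzed in [7], [8]. For a single observer, Berk [9] showed that a misspecified posterior can oscillate between tied hypotheses, and our two-hypothesis example adapts his observation. We know of no earlier rate of agreement that covers tied misspecified hypotheses.

In this paper we obtain such rates, with matching upper and lower bounds. The lower bounds place the tied hypotheses on a strictly convex curve. After $k$ observations a belief occupies an arc of length about $k^{-1/4}$, and one further observation moves that arc by about $k^{-1/2}$. The ratio of these lengths is $k^{-1/4}$. Our main result determines how the network amplifies this effect. On a fixed graph with lazy symmetric weights, the worst-case agreement time scales as the *square* of the maximal hitting time.

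Section II gives the model and the results. Section III develops the lower bound. Section IV develops the upper bound and settles the dependence on time. Section V treats the dependence on the network, and Section VI concludes.

*Notation.* We write $A_{k:t}=A_k\cdots A_t$, with $A_{t-1:t}=I$. The Kullback–Leibler divergence is $d(\cdot\|\cdot)$. We put $\|\mu-\nu\|_{TV}=\frac12\sum_\theta|\mu(\theta)-\nu(\theta)|$ and $\mu[g]=\sum_\theta\mu(\theta)g(\theta)$. For $z,z'\in\mathbb R^2$, we let $z\wedge z'=z_1z_2'-z_2z_1'$. The symbols $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change from line to line.

## II. Problem Setup and Main Results

There are $n\ge2$ agents and a set $\Theta$ of $m\ge2$ hypotheses. At time $t\geq 1$, agent $j$ observes a signal $S_t^j$ with distribution $f^j$ on a finite alphabet. The signals are independent over agents and times. A *model* consists of $\Theta$, the distributions $f^j$ and the likelihoods $l_j(\cdot|\theta)$. The rule of [1] is

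$$\mu_{k+1}^i(\theta)\ \propto\ l_i(S_{k+1}^i|\theta)\prod_{j=1}^n\mu_k^j(\theta)^{[A_k]_{ij}},\tag{1}$$

where the matrices $A_k$ are deterministic. We use the assumptions of [1], specialized to uniform priors.

**Assumption 1.** Each $A_k$ is row-stochastic with positive diagonal, and its positive entries are at least $\eta$. For every $r\geq0$, the union of the graphs of $A_{rB},\dots,A_{(r+1)B-1}$ is strongly connected. We call these $B$ matrices a *window*.

**Assumption 2.** The set $\Theta^*=\bigcap_j\arg\min_\theta d(f^j\|l_j(\cdot|\theta))$ is nonempty.

**Assumption 3.** All priors are uniform, and $l_j(s|\theta)\ge\alpha>0$ for all $j,s,\theta$.

We study the disagreement

$$\Delta_k=\max_{i,i'}\ \mathbb E\|\mu_k^i-\mu_k^{i'}\|_{TV}.$$

We also put $\kappa=\log(m/|\Theta^*|)\le\log m$.

Our main examples come from one family. Every signal is a pair of independent fair signs, $s\in\{\pm1\}^2$. Let

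$$\Gamma=\{\theta\in\mathbb R^2:\cosh\theta_1\cosh\theta_2=5/4\},\qquad l(s|\theta)=e^{\langle\theta,s\rangle}/5 .$$

Each $\theta\in\Gamma$ describes a pair of coins at divergence $\log(5/4)$ from the truth. Let $\Gamma_q$ consist of $q\geq2$ points of $\Gamma$, equally spaced in arc length.

In the model $\mathcal M(q,p)$, where $1\le p\le n$, the agents are split into $p$ groups of size $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$. The hypothesis set is $\Theta=\Gamma_q^p$, and agents in group $v$ evaluate $l$ at the $v$-th component. This model has $m=q^p$ and $\kappa=0$. It satisfies Assumptions 2 and 3 with $\alpha=1/20$.

Our first result rules out a geometric rate.

**Theorem 1.** *There is a model with $m=2$, satisfying Assumptions 2 and 3, for which $\Delta_k\ge ck^{-1/2}$ for all $k\geq1$ and all row-stochastic sequences $\{A_k\}$. Conversely, under Assumptions 1–3, every fixed model has $\Delta_k=O(k^{-1/2})$, with a constant depending on the model and on $n,B,\eta$.*

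If the constant may not depend on the model, the exponent is halved.

**Theorem 2.**

*(a) In $\mathcal M(m,1)$, we have $\Delta_k\ge ck^{-1/4}$ for all $1\le k\le cm^4$ and all row-stochastic sequences $\{A_k\}$.*

*(b) Under Assumptions 1–3, there is $K=K(n,B,\eta,\alpha)$ such that every model satisfies*
$$\Delta_k^2\le K\Big(\frac1{\sqrt k}+\frac\kappa k\Big)\qquad\text{for all }k\geq1.$$
*If the model is well specified, meaning that $f^j=l_j(\cdot|\theta^*)$ for some $\theta^*$ and all $j$, then also $\Delta_k^2\le K(\log m)/k$.*

Our main result gives the dependence on the network.

**Theorem 3.** *Let Assumptions 1–3 hold with doubly stochastic matrices, and put $\omega=B/\eta$.*

*(a) For every model and every $k\geq1$,*
$$\Delta_k^2\le C_\alpha\,\omega\left(\sqrt{\frac{n^3\min\{n,\log m\}}{k}}+\frac{n^2\kappa}{k}\right).$$

*(b) For all $n$, $B$ and $\eta\le1/4$ there is such a matrix sequence with the following property. If $k\ge Cp\,\omega n^2$ is a multiple of $B$ and $q\ge C(k/(np))^{1/4}$, then in $\mathcal M(q,p)$,*
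$$\Delta_k^2\ge c\min\left\{1,\ \omega\sqrt{n^3p/k}\right\}.$$

*(c) Let $A_k=A$ be fixed, symmetric and irreducible, with diagonal entries at least $1/2$. Let $T$ be the maximal expected hitting time of the chain $A$, and let $k\ge CnT$. Then every model satisfies*
$$\Delta_k^2\le C_\alpha T\left(k^{-1/2}+\kappa/k\right),$$
*while $\mathcal M(q,n)$ with $q\ge Ck^{1/4}$ satisfies $\Delta_k^2\ge c\min\{1,Tk^{-1/2}\}$.*

Define the *agreement time* as the first time after which $\Delta_k$ stays at most $\varepsilon$. Take $\varepsilon\le c$, $\eta\le1/4$ and $\alpha=1/20$. Theorem 3 has three consequences.

- Over doubly stochastic sequences and models with $\kappa\le n$, the worst-case agreement time is of order $B^2n^4/(\eta^2\varepsilon^4)$.
- For each matrix in part (c), including every lazy Metropolis matrix of a connected graph, the worst case over these models is of order $T^2/\varepsilon^4$.
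- With $p=1$, only $m=O(\sqrt{\omega n}/\varepsilon)$ hypotheses force time $c\,\omega^2n^3/\varepsilon^4$. Part (a) matches this up to a factor $\log m$.

Our last result is not tied to rule (1). Fix a connected undirected graph with diameter $D$. In a *protocol*, agent $i$ outputs at time $k$ a distribution $\hat\mu_k^i$ computed from the signals $S_t^j$ with $t\le k-\operatorname{dist}(i,j)$. The protocol may be randomized and may know the graph and the model. Let $\pi_k$ be the Bayesian posterior given all signals up to time $k$.

**Theorem 4.** *Let $k\ge2D$. In $\mathcal M(q,n)$ with $q\ge Ck^{1/4}$, every protocol satisfies*
$$\max_i\mathbb E\|\hat\mu_k^i-\pi_k\|_{TV}\ge c\min\{1,\sqrt{nD}\,k^{-1/4}\}.$$
*Flooding the signals achieves $C_\alpha\sqrt{nD}\,k^{-1/4}$ for all models satisfying Assumptions 2 and 3 with $\kappa\le n\sqrt k$.*

At a given horizon, the lower bounds in Theorems 2 and 3 do not need exact ties. Give all signals the same small generic bias. Then Assumption 2 holds with $\Theta^*$ a singleton, and $\Delta_k$ is continuous in the bias. Also, letting $q\to\infty$ shows that Theorem 2(a) holds at *all* times for the single continuous hypothesis set $\Gamma$ with the arc-length prior.

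## III. A Lower Bound on the Disagreement

For an array $w=(w_{jt})\in[0,1]^{n\times k}$, define

$$\mu_w(\theta)\ \propto\ \prod_{j,t}l_j(S_t^j|\theta)^{w_{jt}}.$$

We write $w_j=(w_{jt})_t$ for the weights on the signals of agent $j$. Iterating (1) gives

$$\mu_k^i=\mu_{w^i},\qquad w^i_{jt}=[A_{k-1:t}]_{ij}.\tag{2}$$

We therefore compare $\mu_a$ and $\mu_b$ for general arrays $a,b$. We begin with a single copy of the curve. For $z\in\mathbb R^2$, let $\nu_z(\theta)\propto e^{\langle z,\theta\rangle}$ on $\Gamma_q$.

**Lemma 1.** *Let $z\ne0$, $\rho\ge\max\{1,|z|\}$ and $q\ge C\sqrt\rho$. For every $z'$,*
$$\|\nu_z-\nu_{z'}\|_{TV}\ge c\min\left\{1,\frac{|z\wedge z'|}{|z|\sqrt\rho}\right\}.$$

*Proof.* The curve $\Gamma$ is a compact regular level set of $\log\cosh\theta_1+\log\cosh\theta_2$, whose Hessian is positive definite. Hence $\Gamma$ is a smooth convex curve with positive curvature. Let $\ell$ be its length.

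Parametrize $\Gamma$ by arc length $u\in[-\ell/2,\ell/2]$, starting at the maximizer of $\langle z,\cdot\rangle$. With $e$ the unit tangent there, write
$$\gamma(u)=\gamma(0)+x(u)\,e-y(u)\,z/|z|.$$
By positive curvature and compactness, there are positive constants $c_0,C_0$ and $u_0\le\ell/6$, independent of $z$, such that

- $c_0u^2\le y(u)\le C_0u^2$ for all $u$;
- $x'(u)\ge1/2$ and $uy'(u)\ge0$ for $|u|\le3u_0$.

Put $\tau=u_0/\sqrt{\max\{1,|z|\}}\ge u_0/\sqrt\rho$. The condition on $q$ makes the spacing $\ell/q$ at most $\tau/2$. The quadratic lower bound on $y$ then gives $\sum_{\Gamma_q}e^{-|z|y}\le Cq\tau$. An interval of length $\tau$ inside $[-3\tau,3\tau]$ contains at least $q\tau/(2\ell)$ points, each with $e^{-|z|y}\ge c$. Every such interval therefore has $\nu_z$-mass at least $c$.

The function $L=\log(\nu_{z'}/\nu_z)$ has the form $\text{const}+\lambda x(u)+\lambda'y(u)$, where $|\lambda|=|z\wedge z'|/|z|$. On one of $[0,3\tau]$ and $[-3\tau,0]$, the two nonconstant terms are monotone in the same direction. On that interval $L$ is monotone, with slope at least $|\lambda|/2$ in absolute value. Hence $|L|\ge|\lambda|\tau/4$ throughout its first third or throughout its last third. The claim follows from
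$$2\|\nu_z-\nu_{z'}\|_{TV}=\nu_z[|e^L-1|]\ge\tfrac12\nu_z[\min\{1,|L|\}].\qquad\blacksquare$$

The next lemma combines the groups. Its deterministic part, inequality (3), is due to Kontorovich [10] up to the constant. We include a proof.

**Lemma 2.** *Let $(P_v,Q_v)$, $v=1,\dots,p$, be independent random pairs of distributions on finite sets. Put $\delta_v=\|P_v-Q_v\|_{TV}$. Then*
$$\mathbb E\Big\|\bigotimes_vP_v-\bigotimes_vQ_v\Big\|_{TV}\ge\tfrac18\min\{1,\|\mathbb E\delta\|_2\}.$$

*Proof.* First fix the pairs and let $x=\min\{1,\|\delta\|_2\}$. Choose events $E_v$ with $P_v(E_v)-Q_v(E_v)=\delta_v$. Choose $y\ge0$ with $\|y\|_2\le1$ and $\langle y,\delta\rangle=x$.

For $u\in[0,1]$, the number $\zeta=1-u+ue^{\mathrm iy_v}$ has modulus at least $\cos(y_v/2)$. Its argument has $u$-derivative $\sin(y_v)/|\zeta|^2\in[0.8y_v,1.1y_v]$. Consider the expectations of $\exp(\mathrm i\sum_vy_v1_{E_v})$ under the two product measures. Both have modulus at least $1-\|y\|_2^2/8\geq7/8$, and their arguments differ by an angle in $[0.8x,1.1x]$. Their distance is thus at least $\frac78\sin(0.8x)\ge x/2$, so

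$$\Big\|\bigotimes_vP_v-\bigotimes_vQ_v\Big\|_{TV}\ge\tfrac14\min\{1,\|\delta\|_2\}.\tag{3}$$

Now choose $x,y$ in the same way for the vector $\mathbb E\delta$, and put $Y=\langle y,\delta\rangle\le\|\delta\|_2$. Then $\mathbb EY=x$, and independence gives $\operatorname{Var}Y\le\sum_vy_v\mathbb E\delta_v=x$. Hence $\mathbb E\min\{1,Y\}\ge\mathbb E[Y-Y^2/4]\ge x/2$. ∎

For an array $a$, let $a^{(v)}$ be the vector of its entries belonging to agents in group $v$.

**Lemma 3.** *In $\mathcal M(q,p)$, suppose that $0<\|a^{(v)}\|_2\le\sigma$ for all $v$, where $\sigma\ge1$ and $q\ge C\sqrt\sigma$. Let $D_v$ be the Euclidean distance from $b^{(v)}$ to the line spanned by $a^{(v)}$. Then*
$$\big(\mathbb E\|\mu_a-\mu_b\|_{TV}\big)^2\ge c\min\Big\{1,\ \frac1\sigma\sum_vD_v^2\Big\}.$$

*Proof.* Both beliefs are products over the groups, and different groups use independent signals. Fix a group with $D_v>0$, and list its signals as $S_u=(\epsilon_u,\epsilon_u')$. Its two factors are $\nu_z$ and $\nu_{z'}$, where $z=\sum_ua_uS_u$ and $z'=\sum_ub_uS_u$. We have
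$$W:=z\wedge z'=\sum_{u,u'}(a_ub_{u'}-b_ua_{u'})\,\epsilon_u\epsilon'_{u'},\qquad\mathbb EW^2=2\|a^{(v)}\|_2^2D_v^2.$$

Bonami's lemma [11, Ch. 9] states that a degree-two polynomial in independent fair signs satisfies $\mathbb EW^4\le81(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, $|W|\ge\|a^{(v)}\|_2D_v$ with probability at least $1/324$. Since $\mathbb E|z|^2=2\|a^{(v)}\|_2^2$, the event $|z|>36\|a^{(v)}\|_2$ has probability at most $1/648$.

So, with probability at least $1/648$, we have both $0<|z|\le36\sigma$ and $|W|/|z|\ge D_v/36$. Lemma 1 gives $\mathbb E\|\nu_z-\nu_{z'}\|_{TV}\ge c\min\{1,D_v/\sqrt\sigma\}$. Lemma 2 completes the proof. ∎

## IV. Non-Asymptotic Rate of Agreement

In this section the model is arbitrary, subject to Assumptions 2 and 3. We bound the disagreement through an expected log-partition function. Interpolation and leave-one-out comparisons are standard tools for Gibbs measures. Lemma 4 is also related to the link between generalization error and symmetrized divergence in [12].

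Fix $\theta^*\in\Theta^*$ and define the following functions on $\Theta$:
$$\mathcal L_j(s)=\log\frac{l_j(s|\cdot)}{l_j(s|\theta^*)},\qquad H_j=-\mathbb E\mathcal L_j(S_1^j),\qquad\xi_j(s)=\mathcal L_j(s)+H_j.$$
Assumption 2 gives $H_j\ge0$, with equality on $\Theta^*$. Assumption 3 gives $|\mathcal L_j|\le\log(1/\alpha)$ and $|\xi_j|\le2\log(1/\alpha)$. For an array $w$, put
$$Z_j=\sum_tw_{jt}\xi_j(S_t^j),\qquad\bar H=\sum_j\|w_j\|_1H_j,\qquad X_w=\sum_jZ_j-\bar H.$$
Then $\mu_w\propto e^{X_w}$. Let $G_j=\mathbb E\mu_w[Z_j]$.

**Lemma 4.** *If $w_j\neq0$, then $G_j\geq0$ and, for all $t$,*
$$0\le\mathbb E\mu_w[\xi_j(S_t^j)]\le\alpha^{-16}\,\frac{w_{jt}\,G_j}{\|w_j\|_2^2}.$$

*Proof.* Write $\xi=\xi_j(S_t^j)$, and let $P_u\propto\exp(X_w+(u-w_{jt})\xi)$ for $0\le u\le w_{jt}$. Then $P_{w_{jt}}=\mu_w$. The measure $P_0$ is independent of $S_t^j$, so $\mathbb EP_0[\xi]=0$. Differentiating in $u$ gives
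$$\mathbb E\mu_w[\xi]=\int_0^{w_{jt}}\mathbb E\operatorname{Var}_{P_u}(\xi)\,du.$$

The ratio $P_u/P_0$ lies in $[\alpha^4,\alpha^{-4}]$. Since $\operatorname{Var}_P(g)=\min_xP[(g-x)^2]$, the variances of any function under $P_u$ and $P_0$ are within the same factors. Pass from $P_u$ to $P_0$, average over $S_t^j$ by independence, and then pass from $P_0$ to $\mu_w$. This yields
$$\alpha^8w_{jt}V_j\le\mathbb E\mu_w[\xi]\le\alpha^{-8}w_{jt}V_j,\qquad V_j=\sum_sf^j(s)\,\mathbb E\operatorname{Var}_{\mu_w}(\xi_j(s)).$$
The quantity $V_j$ does not depend on $t$. Multiplying the left inequality by $w_{jt}$ and summing gives $G_j\ge\alpha^8\|w_j\|_2^2V_j$. Substitute this in the right inequality. ∎

For $y\in\mathbb R_+^n$, let $N(y)=\min\{\|y\|_1,\sqrt{\log m}\,\|y\|_2\}$.

**Lemma 5.** *Let $a,b\in[0,1]^{n\times k}$ satisfy $\|a_j\|_1,\|b_j\|_1\ge\beta k>0$ for all $j$. Put*
$$h=\max_j\|a_j-b_j\|_1,\qquad g_j=\sum_t|a_{jt}^2-b_{jt}^2|,\qquad\sigma_j=\|a_j\|_2+\|b_j\|_2.$$
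*Then*
$$\mathbb E\|\mu_a-\mu_b\|_{TV}^2\le C_\alpha\left[\frac{N(g)}{\beta\sqrt k}+\frac h{\beta k}\big(\kappa+N(\sigma)\big)\right].\tag{4}$$
*For a well-specified model, the left side is also at most $C_\alpha h\log m/(\beta^2k)$.*

*Proof.* Let $w=a+u(b-a)$ for $u\in[0,1]$, and let $\Psi(u)=\log\frac1m\sum_\theta e^{X_w(\theta)}$. The affinity $\varrho=\sum_\theta\sqrt{\mu_a(\theta)\mu_b(\theta)}$ satisfies
$$\|\mu_a-\mu_b\|_{TV}^2\le1-\varrho^2\le-2\log\varrho=\Psi(0)+\Psi(1)-2\Psi(1/2).$$
The expectation of the right side is at most $\sup_u|\mathbb E\Psi'(u)|$. Now
$$\mathbb E\Psi'(u)=\sum_{j,t}(b_{jt}-a_{jt})\,\mathbb E\mu_w[\xi_j(S_t^j)-H_j].$$
We use Lemma 4 together with $w_{jt}\le a_{jt}+b_{jt}$, $\|w_j\|_1\ge\beta k$ and $H_j\geq0$. This gives

$$|\mathbb E\Psi'(u)|\le\alpha^{-16}\sum_j\frac{g_jG_j}{\|w_j\|_2^2}+\frac h{\beta k}\,\mathbb E\mu_w[\bar H].\tag{5}$$

We need two further estimates. First, for any $\lambda_j\ge0$,

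$$\sum_j\lambda_jG_j\le\mathbb E\max_\theta\sum_j\lambda_jZ_j(\theta)\le C_\alpha N\big((\lambda_j\|w_j\|_2)_j\big).\tag{6}$$

The bound involving $\log m$ is the maximal inequality for $m$ sub-Gaussian variables. For the other bound, write
$$Z_j=\sum_s\mathcal L_j(s)\sum_tw_{jt}\big(1\{S_t^j=s\}-f^j(s)\big).$$
There are at most $1/\alpha$ symbols, and each inner sum has second moment at most $\|w_j\|_2^2$. Thus $\mathbb E\max_\theta|Z_j|\le C_\alpha\|w_j\|_2$.

Second, $\mu_w[X_w]=\Psi(u)+d(\mu_w\|\text{uniform})\ge\Psi(u)$. Restrict the sum in $\Psi$ to $\Theta^*$, where $\mathbb EX_w=0$. Jensen's inequality then gives $\mathbb E\Psi(u)\ge-\kappa$. Therefore

$$\mathbb E\mu_w[\bar H]\le\kappa+\sum_jG_j.\tag{7}$$

Apply (6) with $\lambda_j=g_j/\|w_j\|_2^2$ and with $\lambda_j=1$. Since $\beta\sqrt k\le\|w_j\|_2\le\sigma_j$, relations (5) and (7) give (4).

For a well-specified model, take $\theta^*$ to be the true hypothesis. Then $\mathbb Ee^{\mathcal L_j}=1$, so
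$$H_j=\mathbb E[e^{\mathcal L_j}-1-\mathcal L_j]\ge\tfrac\alpha2\mathbb E\mathcal L_j^2.$$
For $0\le x\le\alpha^2/2$, Taylor's formula gives
$$\mathbb Ee^{x\mathcal L_j}\le1-xH_j+x^2H_j/\alpha^2\le e^{-xH_j/2}.$$
By independence, $\mathbb E\exp\big(\frac{\alpha^2}2(X_w+\bar H/2)\big)\le1$ at every $\theta$. Hence
$$\sum_jG_j-\tfrac12\mathbb E\mu_w[\bar H]\le\mathbb E\max_\theta(X_w+\bar H/2)\le2\alpha^{-2}\log m.$$
Together with (7), this bounds both $\sum_jG_j$ and $\mathbb E\mu_w[\bar H]$ by $C_\alpha\log m$. Insert these bounds in (5), using $g_j\le2h$ and $\beta\le1$. ∎

We also record a standard consequence of Assumption 1. A product of $nB$ consecutive matrices contains $n-1$ full windows, so all its entries are at least $\eta^{nB}$. Longer products keep this lower bound. Each block of $nB$ matrices also contracts the range of a vector by a factor $1-\eta^{nB}$. Thus, for $k\ge2nB$, any two arrays in (2) satisfy the conditions of Lemma 5 with

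$$\beta=\eta^{nB}/2,\qquad h\le nB\eta^{-nB}.\tag{8}$$

*Proof (Theorem 1).* For the lower bound, let agent 1 observe a fair sign, to whose value $+1$ the two hypotheses assign probabilities $4/5$ and $1/5$. The other agents observe fair signs and have uniform likelihoods under both hypotheses.

The log-odds of agent 1 equal $(Y_0+S_k^1)\log4$. Here $Y_0$ is a sum of its $k-1$ earlier signs, with weights in $[0,1]$. The belief of agent 2 does not depend on $S_k^1$. Conditioning on the earlier signs therefore gives $\Delta_k\ge c\,\mathbb P(|Y_0|\le2)$.

Add a sign of weight zero if needed, so that $Y_0$ involves an odd number $M\le k$ of signs. By Harper's inequality [13], a subset of $\{\pm1\}^M$ of measure at least $1/2$ has a closed Hamming neighborhood of measure at least $\frac12+2^{-M}\binom M{(M+1)/2}$. The neighborhood of $\{Y_0\le0\}$ lies in $\{Y_0\le2\}$. By symmetry, $\mathbb P(|Y_0|\le2)\ge c/\sqrt k$.

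For the upper bound, write $\mu=\mu_k^i$ and $\mu'=\mu_k^{i'}$. Then
$$2\|\mu-\mu'\|_{TV}\le\sum_{\theta,\theta'}|\mu(\theta)\mu'(\theta')-\mu'(\theta)\mu(\theta')|.$$
If $\theta\notin\Theta^*$, the corresponding term is at most $\mu(\theta)+\mu'(\theta)$. Its expectation is exponentially small, by (8) and Hoeffding's inequality applied to $X_w(\theta)$. The same holds if $\theta'\notin\Theta^*$.

For $\theta,\theta'\in\Theta^*$, let $Y=\log(\mu(\theta)/\mu(\theta'))$, and define $Y'$ likewise. Every agent's log-likelihood ratio for this pair has mean zero. If all these ratios vanish almost surely, so does the term. Otherwise (8) shows that $\operatorname{Var}Y$ grows linearly in $k$, while $|Y-Y'|$ stays bounded. The term equals $\mu(\theta)\mu'(\theta')|1-e^{Y'-Y}|$, which is $O(e^{-|Y|})$. By the Berry–Esseen theorem, $Y$ lies in any given unit interval with probability $O(k^{-1/2})$. Hence $\mathbb Ee^{-|Y|}=O(k^{-1/2})$. ∎

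*Proof (Theorem 2).* For (a), take $a=w^1$ and $b=w^2$. Row-stochasticity gives $1\le\|a\|_2\le\sqrt k$. Since $a_{2k}=0$ and $b_{2k}=1$, the distance from $b$ to the line spanned by $a$ is at least 1. Apply Lemma 3 with $p=1$ and $\sigma=\sqrt k$.

For (b), apply Lemma 5 with (8), using $N(g)\le2nh$ and $N(\sigma)\le2n\sqrt k$. Times $k<2nB$ are covered by enlarging $K$. ∎

## V. Dependence on the Network

We first need a decay estimate for doubly stochastic products. It follows from a result of [14] by Nash's classical argument. Related estimates for walks on connected dynamic graphs appear in [15].

**Lemma 6.** *Let Assumption 1 hold with doubly stochastic matrices, and let $P$ be a product of $r\geq0$ consecutive matrices. Put*
$$\psi(r)=C\sqrt{\frac\omega{r+1}}\;e^{-cr/(\omega n^2)}.$$
*Every row and column of $P$ has squared Euclidean distance at most $\psi(r)$ from the uniform vector. Moreover, $|P_{ij}-1/n|\le\psi(r)$ for all $i,j$.*

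*Proof.* Let $\mathcal E(x)$ be the sum of the squared gaps between consecutive sorted entries of $x$. It is proved in [14] that, under these assumptions, one window decreases $\|x\|_2^2$ by at least $\frac\eta2\mathcal E(x)$. No doubly stochastic matrix increases this norm. The same statements apply to the transposed matrices in reverse order.

Let $x\ne0$ be a probability vector minus the uniform vector. Put $V=\|x\|_2^2\le1$ and $M=\|x\|_\infty\ge V/2$. The range of $x$ is at least $M$, so $\mathcal E(x)\ge M^2/n\ge V/n^2$.

After a change of sign, we may assume that $M$ is an entry of $x$. At most $2/M$ entries exceed $M/2$, so the sorted entries fall by at least $M/2$ within $2/M$ steps. By Cauchy–Schwarz, $\mathcal E(x)\ge M^3/8\ge V^3/64$.

Each window therefore increases $V^{-2}$ by at least $\eta/64$, and also multiplies $V$ by at most $1-\eta/(2n^2)$. The product $P$ contains at least $r/B-2$ full windows. Use the first estimate on half of them and the second on the rest. This proves the claim for rows and columns when $r>8B$. For $r\le8B$ it follows from $V\le1$.

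Finally, split $P$ into two products of nearly equal length. Then $P_{ij}-1/n$ is the inner product of a centered row and a centered column. Cauchy–Schwarz gives the entrywise bound, after adjusting $c$ and $C$. ∎

The next lemma describes the sequences used in parts (b) and (c) of Theorem 3.

**Lemma 7.** *Let $A$ and $T$ be as in Theorem 3(c). Set $A_t=A$ when $B$ divides $t$, and $A_t=I$ otherwise. There is $R\ge1/2$ with $BT/(2n)\le R\le BT/n$ such that the following holds for every multiple $k\ge nR$ of $B$. The arrays $x^i=w^i-1/n$ satisfy*
$$\|x^i_j\|_1\le R,\qquad\|x^i\|_2^2\le R\qquad\text{for all }i,j,$$
*and some pair $i,i'$ has $\|x^i-x^{i'}\|_2^2\ge R/4$.*

*Proof.* The matrices $M_r=A^r-\frac1n\mathbf 1\mathbf 1'$ are positive semidefinite. Put $R=B\max_i\sum_{r\ge0}[M_r]_{ii}\geq1/2$. The quantity $n\sum_r[M_r]_{ii}$ is the expected hitting time of $i$ from the uniform distribution, and its maximum over $i$ lies in $[T/2,T]$ [16, Ch. 10]. This gives the stated range for $R$.

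The array $x^i$ consists of the $i$-th rows of $M_0,\dots,M_{k/B-1}$, each repeated $B$ times. The first bound follows from $|[M_r]_{ij}|\le\frac12([M_r]_{ii}+[M_r]_{jj})$. The second follows from
$$\|x^i\|_2^2=B\sum_{r<k/B}[M_{2r}]_{ii}.$$

Every eigenvalue $\lambda\neq1$ of $A$ lies in $[0,1)$ and satisfies
$$\frac1{1-\lambda}\le\sum_r\operatorname{tr}M_r\le\frac{nR}B\le\frac kB.$$
Hence $\sum_{r<k/B}\lambda^{2r}\ge\frac1{4(1-\lambda)}$. By the spectral decomposition, $\|x^i\|_2^2\ge R/4$ for the index $i$ attaining $R$. The arrays $x^{i'}$ average to zero over $i'$, so some $i'$ has $\|x^i-x^{i'}\|_2^2\ge\|x^i\|_2^2$. ∎

*Proof (Theorem 3).* **Part (a).** If $k\le C\omega n^2$, the claim is trivial after enlarging $C_\alpha$. Assume otherwise, and take $a=w^i$ and $b=w^{i'}$. The function in Lemma 6 satisfies
$$\sum_r\psi(r)\le C\omega n,\qquad\sum_r\psi(r)^{3/2}\le C\omega\sqrt n.$$
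Thus $h\le C\omega n$, and we may take $\beta=1/(2n)$. Also $\|\sigma\|_2^2\le4(k/n+\sum_r\psi(r))\le Ck/n$. By the triangle inequality,
$$\|g\|_2\le\sum_t\|a_{\cdot t}-b_{\cdot t}\|_\infty\|a_{\cdot t}+b_{\cdot t}\|_2\le4\sum_r\psi(r)\big(n^{-1/2}+\psi(r)^{1/2}\big)\le C\omega\sqrt n.$$
Insert these estimates in (4), using $N(y)\le\sqrt{\min\{n,\log m\}}\,\|y\|_2$.

**Upper bound in (c).** Apply Lemma 7 with $B=1$ and $k\ge2nR$. We may take $\beta=1/(2n)$, and we have $h\le2R$ and $\|\sigma\|_1\le\sqrt n\,\|\sigma\|_2\le C\sqrt k$. Moreover,
$$\|g\|_1\le\|x^i\|_2^2+\|x^{i'}\|_2^2+\frac2n\sum_j\|x_j^i-x_j^{i'}\|_1\le6R.$$
Since $nR\le T$, the claim follows from (4).

**Lower bounds in (b) and (c).** Take the sequence and the pair $i,i'$ of Lemma 7, with $k\ge256\,npR$. Put $a=w^i$, $b=w^{i'}$ and $y=b-a$. To apply Lemma 3, we show that a constant fraction of $y$ is orthogonal to $a$ within the groups.

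Let $n_v\in[n/(2p),2n/p]$ be the size of group $v$. The constant array $1/n$, restricted to this group, has norm $\tau_v=\sqrt{n_vk}/n$. Since $\|x^i\|_2\le\sqrt R\le\tau_v/4$,
$$\tfrac34\tau_v\le\|a^{(v)}\|_2\le\tfrac54\tau_v\le2\sqrt{k/(np)}.$$
Write $a=1/n+x^i$ and use $\|y_j\|_1\le2R$. This gives
$$\frac{|\langle y^{(v)},a^{(v)}\rangle|}{\|a^{(v)}\|_2}\le\frac{2Rn_v/n+\frac14\tau_v\|y^{(v)}\|_2}{\frac34\tau_v}=\frac83R\sqrt{\frac{n_v}k}+\frac13\|y^{(v)}\|_2.$$
The quantity $D_v^2$ equals $\|y^{(v)}\|_2^2$ minus the square of the left side. Summing over the groups,
$$\sum_vD_v^2\ge\frac79\|y\|_2^2-\frac{128}9\,\frac{nR^2}k\ge\frac{7R}{36}-\frac{2R}{36}\ge\frac R8.$$
Apply Lemma 3 with $\sigma=2\sqrt{k/(np)}$. For $q\ge C(k/(np))^{1/4}$, it yields

$$\Delta_k^2\ge c\min\big\{1,\ R\sqrt{np/k}\big\}.\tag{9}$$

Part (c) is the case $B=1$ and $p=n$. For part (b), take $A=I-\eta L$, where $L$ is the Laplacian of the path on $n$ vertices. The resulting sequence satisfies Assumption 1. The expected passage time from vertex $j$ to $j+1$ is $j/\eta$, so $T=n(n-1)/(2\eta)$. Thus $\omega n/8\le R\le\omega n/2$, and (9) gives the claim. ∎

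*Proof (Theorem 4).* One of the two endpoints of a diameter, say $i$, satisfies $\sum_j\operatorname{dist}(i,j)\ge nD/2$. At time $k$ this agent cannot use the last $\operatorname{dist}(i,j)$ signals of agent $j$. Form $\pi_k'$ by replacing these signals with those that agent $j$ receives at times $k+1,\dots,k+\operatorname{dist}(i,j)$.

The pairs $(\hat\mu_k^i,\pi_k)$ and $(\hat\mu_k^i,\pi_k')$ have the same distribution. Therefore
$$2\,\mathbb E\|\hat\mu_k^i-\pi_k\|_{TV}\ge\mathbb E\|\pi_k-\pi_k'\|_{TV}.$$
We have $\pi_k=\mu_a$ and $\pi_k'=\mu_b$ for zero-one arrays of length $k+D$, with $\|a_j\|_2=\sqrt k$. The vector $b_j$ has $\operatorname{dist}(i,j)$ ones outside the support of $a_j$. Hence $D_j^2\ge\operatorname{dist}(i,j)$, and Lemma 3 with $\sigma=\sqrt k$ gives the lower bound.

Under flooding, each agent outputs the posterior of the signals it has received. Let $a$ be the indicator array of those signals, and let $b$ be the all-ones array. In Lemma 5 we may take $\beta=1/2$, with $h\le D$, $\|g\|_1\le nD$ and $\|\sigma\|_1\le2n\sqrt k$. Then (4) gives the upper bound. ∎

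## VI. Conclusions and Future Work

Under the assumptions of [1], geometric rejection of suboptimal hypotheses does not imply geometric agreement. For independent signals and uniform priors, the best guarantee over models with at most $e^{\sqrt k}$ hypotheses has order $k^{-1/4}$. For doubly stochastic weights and $\kappa\le n$, we determined the worst-case agreement time up to constant factors in $n$, $B$, $\eta$ and $\varepsilon$.

Several questions remain. We have not determined the exact dependence on $m$ when there are few hypotheses. For general row-stochastic sequences our bounds match in $k$, but not in the network parameters. It would also be useful to extend the upper bounds to unequal priors and to signals that are correlated across agents.
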